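\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A characterization of the priors that satisfy the inverse Sanov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a compact metric sample space, we characterize the priors whose posterior distributions satisfy the inverse Sanov theorem, that is the large deviation principle (LDP) with the reversed Kullback-Leibler divergence as rate function. For priors and limit laws with full support, it holds if and only if the Bayes estimates converge whenever the empirical distributions do. An equivalent condition is that all the exponential tiltings of the prior have subexponential Bayes factors. No domination, conjugacy or speed of convergence is assumed. We extend the characterization to misspecified convex models and to arbitrary limit laws, and we relate the rate function of the posterior to that of the Bayes estimator. Almost sure consistency is not enough: every lower semi-continuous divergence is the almost sure posterior rate function of some prior, at all non-atomic laws.
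\end{abstract}

\section{Introduction}

A large deviation principle (LDP) describes the exponential decay of the probabilities of rare events. Probability measures $\phi_j$ on a compact metric space satisfy the LDP with speed $n_j\to\infty$ and lower semi-continuous rate function $J\geq 0$ when the upper and lower bounds
$$
\limsup_{j\to\infty} n_j^{-1}\log\phi_j(C)\leq-\inf_C J,\qquad
\liminf_{j\to\infty} n_j^{-1}\log\phi_j(U)\geq-\inf_U J
$$
hold for all closed sets $C$ and open sets $U$ (Dembo and Zeitouni, 1998). Here the space will be the set $\cP$ of probability measures on a compact metric space $\cX$, with the weak topology, and the speed will be the sample size. We write $D(P\|Q)$ for the Kullback-Leibler (KL) divergence, equal to $\int\log(dP/dQ)\,dP$ if $P\ll Q$ and to $+\infty$ otherwise.

By the Sanov theorem, the empirical distribution of an i.i.d. sample from $\mu$ satisfies the LDP with rate function $D(\cdot\|\mu)$. The \emph{inverse Sanov theorem} is its Bayesian counterpart: along any data whose empirical distributions converge to $\mu$, the posterior distributions satisfy the LDP with rate function $D(\mu\|\cdot)$. Ganesh and O'Connell proved it for finite $\cX$ (1999), and for Dirichlet process priors on a compact $\cX$ (2000); see Feng (2025) for an unconditional version. Macci and Piccioni (2021) proved it for exponential families, allowing misspecification. In that case the rate function is $D(\mu\|\cdot)$ minus its minimum over the model. They also compared it with the rate function of the maximum likelihood estimator.

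These proofs use an explicit expression of the posterior, and the theorem cannot hold for all priors, since a nonparametric prior with full support may be inconsistent (Freedman, 1963; Diaconis and Freedman, 1986). For dominated models there are sufficient conditions for almost sure exponential estimates, in terms of the prior mass of KL neighbourhoods and of tests or sieves. We refer to Schwartz (1965), Grend\'ar (2006) and Shalizi (2009), and to Su and Mukherjee (2021) for related results on dynamical models. As far as we know, no necessary and sufficient condition for the inverse Sanov theorem has been given.

The aim of this paper is to give one. Consider a prior with full support, and limit laws $\mu$ with full support. We prove that \emph{the inverse Sanov theorem holds if and only if the posterior mean converges whenever the empirical distribution converges}. This condition is an asymptotic form of the qualitative robustness of Hampel (1971). It concerns only the prediction of one further observation, and it specifies neither the limit nor a speed of convergence. Nevertheless it determines all the large deviation exponents of the posterior. A second equivalent condition is that the prior is invariant, at the exponential scale, under the tiltings that generate exponential families. As applications, we obtain the theorem for Dirichlet mixtures of smooth kernels, even at singular $\mu$, and we determine the Gibbs-type priors that satisfy it.

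The same phenomenon occurs under misspecification. For every convex model, concentration of the posterior on the KL projections of $\mu$ is equivalent to the LDP with the rate function found by Macci and Piccioni. For an arbitrary model, if the Bayes estimates have a limit $F(\mu)$, the posterior satisfies the upper bound with rate function
\begin{equation}\label{eq:K}
K_\mu(\nu)=\int_0^\infty D\Big(\nu\,\Big\|\,F\Big(\frac{\mu+t\nu}{1+t}\Big)\Big)\,dt,
\end{equation}
and the bound is exact wherever $D(\nu\|F(\mu))<\infty$. When $F$ is the identity this integral equals $D(\mu\|\nu)$, which explains the exchange of the arguments.

It is essential that convergence is required along all data, and not only almost surely. On $[0,1]$ we construct priors whose almost sure rate function is any prescribed lower semi-continuous divergence. For instance, for every $c>0$ there is a prior which is consistent at every law and has rate function $cD(\mu\|\cdot)$ at every non-atomic $\mu$.

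The idea of the main proof is as follows. Appending $tn$ observations with empirical distribution $\nu$ turns an unknown rate function $J$ into $J+tD(\nu\|\cdot)$, an expression familiar from the large deviations of mixtures (Dinwoodie and Zabell, 1992). The updated measure is again a posterior, so the hypothesis locates a minimum point of this function. The envelope theorem (see Milgrom and Segal, 2002) then recovers $J(\nu)$ from these minimum points.

The main result is proved in Section \ref{sec:main}, which ends with two examples. Section \ref{sec:mis} treats misspecified priors and the Bayes estimator. Section \ref{sec:any} contains the priors with prescribed almost sure rate functions. In Section \ref{sec:all} we remove the assumption that $\mu$ has full support.

\section{The main result}\label{sec:main}

We begin with some notation and standard facts. The space $\cP$ is compact, and we metrize it by the Wasserstein distance $W$ of order one. The set of laws with support $\cX$ is denoted by $\cP_+$. We write $P(f)=\int f\,dP$ and, for $h\in C(\cX)$, $\mu,\nu\in\cP$ and $t>0$,
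$$
P^h=\frac{e^hP}{P(e^h)},\qquad \mu_t=\frac{\mu+t\nu}{1+t}.
$$
The KL divergence is jointly lower semi-continuous, it does not increase under Markov kernels, and
\begin{equation}\label{eq:DV}
D(\mu\|P)=\sup_{h\in C(\cX)}\{\mu(h)-\log P(e^h)\}
\end{equation}
(Dembo and Zeitouni, 1998, Lemma 6.2.13). Direct computation gives
\begin{align}
D(\mu\|P^h)&=D(\mu\|P)-\mu(h)+\log P(e^h),\label{eq:tilt}\\
D(\mu\|P)+tD(\nu\|P)&=(1+t)D(\mu_t\|P)+D(\mu\|\mu_t)+tD(\nu\|\mu_t).\label{eq:comp}
\end{align}
The last two terms of \eqref{eq:comp} are finite. So $D(\mu_t\|P)$ is finite if and only if both $D(\mu\|P)$ and $D(\nu\|P)$ are. In particular, if $D(\mu\|P)<\infty$ and $\rho$ is bounded by a multiple of $\mu$, then $D(\rho\|P)<\infty$.

Let $\Pi$ be a prior on $\cP$, with support $S$, and let $D(\mu\|S)=\min_{P\in S}D(\mu\|P)$. When this is finite, the minimizers form the compact set $M(\mu)$ of the \emph{$m$-projections} of $\mu$ on $S$, and we set
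$$
J_\mu(\nu)=D(\mu\|\nu)-D(\mu\|S)\ \mbox{ if }\nu\in S,\qquad J_\mu(\nu)=+\infty\ \mbox{ otherwise}.
$$

For $\bx\in\cX^n$, let $L_{\bx}$ be the empirical distribution, $\pi_{\bx}$ the posterior distribution, and $\hat P_{\bx}=\int P\,\pi_{\bx}(dP)$ the \emph{Bayes estimate}, which is also the predictive law of the next observation. Put $m_n=\int P^{\otimes n}\Pi(dP)$ and $m_k(\cdot|\bx)=\int P^{\otimes k}\pi_{\bx}(dP)$. Since $\pi_{\bx}$ is determined only $m_n$-almost everywhere, we must say which samples are allowed. We fix versions of the posteriors and Borel sets $\Omega_n$ with $m_n(\Omega_n)=1$ such that, for all $\bx\in\Omega_n$ and $k\geq1$, we have $\pi_{\bx}(S)=1$,
\begin{equation}\label{eq:chain}
\pi_{\bx}(dP)\,P^{\otimes k}(d\by)=m_k(d\by|\bx)\,\pi_{\bx\by}(dP),
\end{equation}
and the concatenation $\bx\by$ belongs to $\Omega_{n+k}$ for $m_k(\cdot|\bx)$-almost every $\by$. Such sets exist for any versions. Indeed the first two properties hold outside null sets; one then removes the null sets where the third fails, and repeats this countably many times. For the usual priors with their usual posteriors one can take $\Omega_n=\cX^n$. Our results hold for any such choice, and a \emph{sample} will be an element of some $\Omega_n$.

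We write $\bx_j\to\mu$ if the $\bx_j$ are samples of sizes $n_j\to\infty$, not necessarily nested, and $L_{\bx_j}\to\mu$. A sequence of probability measures \emph{concentrates on} a closed set if the mass of each of its neighbourhoods tends to $1$. By compactness, a sequence which concentrates on two closed sets concentrates on their intersection, which is therefore not empty.

Finally let $\Pi^h$ be the law of $P^h$ when $P$ has law $\Pi$. The Bayes factor of $\Pi^h$ against $\Pi$ is
$$
B_h(\bx)=\int\exp\{n[L_{\bx}(h)-\log P(e^h)]\}\,\pi_{\bx}(dP).
$$
The posterior under $\Pi^h$ is the law of $P^h$ when $\pi_{\bx}$ is reweighted by this integrand. We can now state the characterization.

\begin{theorem}\label{th:main}
Let $S=\cP$. The following statements, each required for all $\mu\in\cP_+$ and all sequences $\bx_j\to\mu$, are equivalent.
\begin{itemize}
\item a. The posteriors $\{\pi_{\bx_j}\}$ satisfy the LDP with rate function $D(\mu\|\cdot)$.
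\item b. The Bayes estimates $\{\hat P_{\bx_j}\}$ converge.
\item c. The Bayes estimates $\{\hat P_{\bx_j}\}$ converge to $\mu$.
\item d. For every $h\in C(\cX)$, $n_j^{-1}\log B_h(\bx_j)\to0$.
\end{itemize}
\end{theorem}

We shall use two general tools. First, every sequence of probability measures on $\cP$ has a subsequence which satisfies an LDP (Dembo and Zeitouni, 1998, Lemma 4.1.23). We call its rate function a \emph{limit rate function}. The whole sequence satisfies the LDP with rate function $J_0$ if all its limit rate functions equal $J_0$, and the upper bound if they are all at least $J_0$.

Second, suppose that $\{\phi_j\}$ satisfies the LDP with rate function $J$, and that continuous functions $w_j\geq0$ converge uniformly to $w$. Varadhan's lemma (ibidem, Section 4.3) gives
\begin{equation}\label{eq:laplace}
\Big(\int w_j^{n_j}\,d\phi_j\Big)^{1/n_j}\to\max_{\cP}\,we^{-J},
\end{equation}
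together with the corresponding upper bound for integrals over closed sets; zeros of $w$ are handled by using $w+\eps$ in the upper bounds. Hence, if the maximum is positive, the probability measures proportional to $w_j^{n_j}\phi_j$ concentrate on the maximizers of $we^{-J}$.

The proof of the theorem rests on some lemmas, in which the prior is arbitrary. For each integer $r\geq 1$ fix finitely many continuous functions $f_i\geq0$, none identically zero, with $\sum_if_i=1$ and supports of diameter at most $1/r$. We omit their dependence on $r$, and we put
$$
D_r(\nu\|P)=\sum_i\nu(f_i)\log\frac{\nu(f_i)}{P(f_i)}\leq D(\nu\|P).
$$

\begin{lemma}\label{lem:approx}
The following statements hold.
\begin{itemize}
\item a. If $P_r\to P$, possibly along a subsequence, then $\liminf D_r(\nu\|P_r)\geq D(\nu\|P)$.
\item b. If $\mu\in\cP_+$, the laws $\nu^{(r)}=\sum_i\frac{\nu(f_i)}{\mu(f_i)}f_i\,\mu$ converge to $\nu$, and $D(\mu\|\nu^{(r)})\leq D(\mu\|\nu)$. If $D(\mu\|\nu)<\infty$, each $\nu^{(r)}$ has the form $\mu^h$ with $h\in C(\cX)$.
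\end{itemize}
\end{lemma}
\begin{proof}
Choose $u_i$ in the support of $f_i$. Then $D_r(\nu\|P_r)$ is at least the divergence of $\sum_i\nu(f_i)\delta_{u_i}$ with respect to $\sum_iP_r(f_i)\delta_{u_i}$. These laws converge to $\nu$ and $P$, which proves a. As for b., we have $W(\nu^{(r)},\nu)\leq1/r$. If $D(\mu\|\nu)<\infty$ all the $\nu(f_i)$ are positive, so $d\nu^{(r)}/d\mu$ is positive and continuous. The concavity of the logarithm then gives
$$
D(\mu\|\nu^{(r)})=-\int\log\Big(\sum_if_i\frac{\nu(f_i)}{\mu(f_i)}\Big)d\mu\leq D_r(\mu\|\nu)\leq D(\mu\|\nu).
$$
\end{proof}

The next lemma describes the effect of appending further observations.

\begin{lemma}\label{lem:append}
Let $J$ be a limit rate function of the posteriors along $\bx_j\to\mu$. Let $\nu\in\cP$ and $t>0$ be such that $J+tD(\nu\|\cdot)$ is not identically infinite. Then there are samples $\bz_r\to\mu_t$ whose posteriors concentrate on the set of minimizers of $J+tD(\nu\|\cdot)$.

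Similarly, if $D(\nu\|S)<\infty$, there are samples $\bz_r\to\nu$ whose posteriors concentrate on $M(\nu)$.
\end{lemma}
\begin{proof}
We may assume that the whole sequence $\{\pi_{\bx_j}\}$ satisfies the LDP. Let $N$ and $N_r$ be the sets of minimizers of $J+tD(\nu\|\cdot)$ and of $J+tD_r(\nu\|\cdot)$. By Lemma \ref{lem:approx}.a and $D_r\leq D$, every limit point of a sequence $P_r\in N_r$ belongs to $N$. Thus any neighbourhood of $N$ contains $N_r$ for large $r$.

Fix $r$, and let $k_{ij}=\lceil tn_j\nu(f_i)\rceil$ and $k_j=\sum_ik_{ij}$. Split the coordinates of $\by\in\cX^{k_j}$ into blocks of sizes $k_{ij}$. Let $g_j(\by)$ be the product of the factors $f_i(y_l)$, over all $i$ and all $l$ in the $i$-th block. Then
$$
\int g_j\,dP^{\otimes k_j}=\prod_iP(f_i)^{k_{ij}}=:w_j(P)^{n_j}.
$$
As $j\to\infty$, $w_j$ converges uniformly to $\prod_iP(f_i)^{t\nu(f_i)}$, where $0^0=1$. This function is a positive multiple of $e^{-tD_r(\nu\|P)}$. Integrating \eqref{eq:chain} against $g_j$ we get
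$$
w_j(P)^{n_j}\pi_{\bx_j}(dP)=\int\pi_{\bx_j\by}(dP)\,g_j(\by)\,m_{k_j}(d\by|\bx_j).
$$
After normalization the left hand side concentrates on $N_r$, by \eqref{eq:laplace}. The right hand side becomes a mixture of the posteriors of samples $\bx_j\by$ with $g_j(\by)>0$, and for all such $\by$ we have $W(L_{\by},\nu)\leq1/r+o(1)$, uniformly.

So, taking $j$ large, we find a sample $\bz_r=\bx_j\by$ of size at least $r$, with $W(L_{\bz_r},\mu_t)\leq2/r$, whose posterior gives mass at least $1-1/r$ to the $1/r$-neighbourhood of $N_r$. This proves the first statement.

For the second, repeat the argument with the empty sample in place of $\bx_j$, with $n_j=j$ and $t=1$. The constant sequence $\Pi$ satisfies the LDP with the rate function equal to $0$ on $S$ and to $+\infty$ elsewhere. Hence $N=M(\nu)$, and now $\bz_r=\by$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\mu$ be the limit of some sequence of samples, and suppose that $\{\hat P_{\bx_j}\}$ converges whenever $\bx_j\to\mu$. Then the limit $F(\mu)$ does not depend on the sequence, and $\{\pi_{\bx_j}\}$ concentrates on $\{F(\mu)\}$. If $D(\mu\|S)<\infty$, then $F(\mu)\in M(\mu)$.
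\end{lemma}
\begin{proof}
Two sequences can be interlaced, so their limits agree. By \eqref{eq:chain} with $k=1$, for $f\in C(\cX)$,
$$
\int P(f)^2\,\pi_{\bx_j}(dP)=\int f(y)\,\hat P_{\bx_jy}(f)\,\hat P_{\bx_j}(dy).
$$
We have $\bx_jy_j\to\mu$ for any points $y_j$ such that $\bx_jy_j$ is a sample. Hence $\hat P_{\bx_jy}(f)\to F(\mu)(f)$ uniformly over such points, and the right hand side tends to $F(\mu)(f)^2$. So the posterior variance of $P(f)$ tends to $0$, which proves the concentration. The last claim follows from the second part of Lemma \ref{lem:append}.
\end{proof}

We now recover a rate function from the minimizers of its perturbations. For a lower semi-continuous $J:\cP\to[0,\infty]$ define
$$
c_J(\nu)=\inf\{J(P):D(\nu\|P)<\infty\}\leq J(\nu).
$$

\begin{lemma}\label{lem:envelope}
Suppose that $c_J(\nu)<\infty$. For each $t>0$ let $g(t)$ be the minimum of $J+tD(\nu\|\cdot)$, and let $P_t$ be any minimizer. Then
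$$
g(t)=c_J(\nu)+\int_0^tD(\nu\|P_s)\,ds,\qquad J(\nu)=c_J(\nu)+\int_0^\infty D(\nu\|P_s)\,ds.
$$
\end{lemma}
\begin{proof}
The function $g$ is finite, concave and nondecreasing on $(0,\infty)$, and $g(0+)=c_J(\nu)$. Since $g(s)\leq g(t)+(s-t)D(\nu\|P_t)$ for all $s>0$, we have $g'(t)=D(\nu\|P_t)$ wherever $g$ is differentiable. This gives the first formula.

For the second we need $g(\infty)=J(\nu)$. Clearly $g\leq J(\nu)$. If $g(\infty)<\infty$, then $D(\nu\|P_t)\leq g(\infty)/t$, so $P_t\to\nu$ as $t\to\infty$, and $J(\nu)\leq\liminf J(P_t)\leq g(\infty)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $D(\mu\|S)<\infty$, and let $J$ be a limit rate function of the posteriors along $\bx_j\to\mu$. Let $\nu$ be such that $c_J(\nu)$ and $c_{J_\mu}(\nu)$ are finite. Suppose that, for all $t>0$, the posteriors concentrate on $M(\mu_t)$ along every sequence of samples with limit $\mu_t$. Then
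\begin{equation}\label{eq:compare}
J(P)-c_J(\nu)=J_\mu(P)-c_{J_\mu}(\nu)
\end{equation}
holds at $P=\nu$. Moreover, for each $t>0$ there are samples with limit $\mu_t$ whose posteriors concentrate on a closed subset of $M(\mu_t)$ on which \eqref{eq:compare} holds.
\end{lemma}
\begin{proof}
By \eqref{eq:comp}, $D(\mu_t\|S)$ is finite and $M(\mu_t)$ is the set of minimizers of $J_\mu+tD(\nu\|\cdot)$. So the posteriors given by Lemma \ref{lem:append} concentrate on the set of common minimizers of $J+tD(\nu\|\cdot)$ and $J_\mu+tD(\nu\|\cdot)$, which is not empty. Apply Lemma \ref{lem:envelope} to $J$ and to $J_\mu$ with the same minimizers $P_t$. Its second formula gives \eqref{eq:compare} at $\nu$, and its first formula gives \eqref{eq:compare} at every common minimizer.
\end{proof}

The equivalence of a. and d. holds for each sequence separately. It is part of the next result, whose last step is a variant of the G\"artner-Ellis argument.

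\begin{proposition}\label{prop:single}
Let $\Pi$ be any prior, and fix a sequence $\bx_j\to\mu\in\cP_+$. The following statements are equivalent.
\begin{itemize}
\item i. The posteriors $\{\pi_{\bx_j}\}$ satisfy the LDP with rate function $D(\mu\|\cdot)$.
\item ii. For every $h\in C(\cX)$, the Bayes estimates under the prior $\Pi^h$ converge to $\mu$.
\item iii. For every $h\in C(\cX)$, $n_j^{-1}\log B_h(\bx_j)\to0$.
\end{itemize}
\end{proposition}
\begin{proof}
We use \eqref{eq:laplace} with $w_j(P)=e^{L_{\bx_j}(h)}/P(e^h)$. Under i., identity \eqref{eq:tilt} gives $w(P)e^{-J(P)}=e^{-D(\mu\|P^h)}$, which is maximal only when $P^h=\mu$. This proves ii.

Let $\hat P_{\bx,s}$ be the Bayes estimate under $\Pi^{sh}$. Differentiating $\log B_{sh}$ in $s$ we get
$$
n^{-1}\log B_h(\bx)=\int_0^1\big(L_{\bx}(h)-\hat P_{\bx,s}(h)\big)\,ds.
$$
So ii. implies iii., by dominated convergence.

Assume iii., and let $J$ be a limit rate function. By \eqref{eq:laplace},
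$$
\max_{P\in\cP}\{\mu(h)-\log P(e^h)-J(P)\}=0\quad\mbox{for all }h\in C(\cX).
$$
Hence $J\geq D(\mu\|\cdot)$ by \eqref{eq:DV}. At a maximizer $P$, \eqref{eq:tilt} gives $D(\mu\|P^h)=D(\mu\|P)-J(P)\leq0$. Therefore $P=\mu^{-h}$ and $J(P)=D(\mu\|P)$. Since $h$ is arbitrary, Lemma \ref{lem:approx}.b and the lower semi-continuity of $J$ give $J\leq D(\mu\|\cdot)$ everywhere.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
Clearly a. implies c. and c. implies b., while a. and d. are equivalent by Proposition \ref{prop:single}. It remains to show that b. implies a.

Since $S=\cP$, we have $M(\mu)=\{\mu\}$ and $J_\mu=D(\mu\|\cdot)$. By b. and Lemma \ref{lem:mean}, along any sequence of samples with a limit in $\cP_+$ the posteriors concentrate on that limit. Let $\bx_j\to\mu\in\cP_+$, let $J$ be a limit rate function, and let $\nu\in\cP$. All the laws $\mu_t$ belong to $\cP_+$. Also $c_{J_\mu}(\nu)=0$, because $D(\nu\|\mu_t)<\infty$ and $D(\mu\|\mu_t)\leq\log(1+t)$. Thus Lemma \ref{lem:compare} gives
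\begin{equation}\label{eq:key}
J(\nu)=D(\mu\|\nu)+c_J(\nu),\qquad\nu\in\cP,
\end{equation}
the equality being trivial if $c_J(\nu)=\infty$. In particular $J\geq D(\mu\|\cdot)$.

The posteriors concentrate on $\{\mu\}$, so $J(\mu)=0$. The laws $\nu^{(r)}$ of Lemma \ref{lem:approx}.b satisfy $D(\nu^{(r)}\|\mu)<\infty$, hence $c_J(\nu^{(r)})=0$. By \eqref{eq:key},
$$
J(\nu)\leq\liminf_{r\to\infty}J(\nu^{(r)})=\liminf_{r\to\infty}D(\mu\|\nu^{(r)})\leq D(\mu\|\nu).
$$
So every limit rate function equals $D(\mu\|\cdot)$, which is a.\qed

\medskip
We illustrate the theorem with two standard classes of priors. In the first one the limit $\mu$ may be discrete or singular, and then its KL neighbourhoods have no prior mass.

\begin{example}\rm
Let $\cX$ be the circle, $\lambda$ its uniform law, and $k_\kappa(u)\propto e^{\kappa\cos u}$ the von Mises density with respect to $\lambda$. Consider the Dirichlet mixture (Lo, 1984)
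$$
P=p\lambda,\qquad p(x)=\int k_\kappa(x-z)\,G(dz).
$$
Here $G$ is a Dirichlet process (Ferguson, 1973) whose parameter $\alpha$ has full support, and $\kappa\geq0$ is an independent unbounded random variable with finite moments. For some constant $c$ we have $k_\kappa(u)\leq c\sqrt{1+\kappa}\,e^{-\kappa(1-\cos u)}$. So the marginal likelihood $m(\bx)=E\prod_ip(x_i)$ is finite, and Bayes' formula defines $\pi_{\bx}$ on all of $\cX^n$. We check condition c., for a sequence $\bx_j\to\mu$.

Every positive continuous density $q$ is in the support of $p$ for the uniform norm, because $k_\kappa*q\to q$ uniformly as $\kappa\to\infty$ and $p$ depends continuously on $(\kappa,G)$. Hence $S=\cP$ and, by \eqref{eq:DV},
\begin{equation}\label{eq:marg}
\liminf_{j\to\infty}n_j^{-1}\log m(\bx_j)\geq\sup_q\mu(\log q)=D(\mu\|\lambda)\geq0.
\end{equation}

Fix $\eps,\eta>0$, and let $z_1,\ldots,z_n$ be the latent locations of the observations. If $\kappa_0$ is large, the event that $\kappa>\kappa_0$ and $n^{-1}\sum_i(1-\cos(x_i-z_i))>\eta$ has posterior probability at most $2^{-n}/m(\bx)$, which tends to $0$. On the rest of $\{\kappa>\kappa_0\}$ both $W(L_{\bx},L_{\bz})$ and $W(G,P)$ are less than $\eps/3$, provided $\eta$ is small and $\kappa_0$ is large. Given $\bz$, the law of $G$ is Dirichlet with parameter $\alpha+nL_{\bz}$, so $W(G,L_{\bz})\to0$ in probability, uniformly in $\bz$. Thus the posterior probability of $\{\kappa>\kappa_0,\ W(P,\mu)\geq\eps\}$ tends to $0$.

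The densities with $\kappa\leq\kappa_0$ and $W(P,\mu)\geq\eps$ form a compact set of positive continuous functions. On this set $L_{\bx_j}(\log p)\to\mu(\log p)$ uniformly, and the maximum of $\mu(\log p)$ is less than $D(\mu\|\lambda)$, since $D(\mu\|\lambda)-\mu(\log p)=D(\mu\|P)>0$. By \eqref{eq:marg} its posterior probability tends to $0$ as well. So the inverse Sanov theorem holds at every $\mu\in\cP_+$.
\end{example}

\begin{example}\rm
Consider a Gibbs-type prior (Gnedin and Pitman, 2006; De Blasi, Lijoi and Pr\"unster, 2013) on $[0,1]$, with full support, index $\sigma<1$ and uniform base measure $\lambda$. If $\bx$ has $K$ distinct values $y_i$, with multiplicities $N_i$, then
$$
\hat P_{\bx}=\theta_{n,K}\,\lambda+(1-\theta_{n,K})\sum_{i=1}^K\frac{N_i-\sigma}{n-\sigma K}\,\delta_{y_i},
$$
where $\theta_{n,K}\in(0,1)$ is the probability of a new value. The conditions of Theorem \ref{th:main} hold if and only if
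$$
\sigma=0\qquad\mbox{and}\qquad\lim_{K\to\infty}\ \sup_{n\geq K}\theta_{n,K}=0.
$$
Indeed, take a non-atomic $\xi\in\cP_+$ different from $\lambda$. Let half of the observations coincide at a point tending to $y$, and let the others be distinct, with empirical distribution tending to $\xi$. The limit points of $\hat P_{\bx}$ have the form
$$
\theta\lambda+(1-\theta)\frac{\delta_y+(1-\sigma)\xi}{2-\sigma},
$$
and this equals $(\delta_y+\xi)/2$ only if $\theta=\sigma=0$. For $\sigma=0$ we have $\hat P_{\bx}=\theta_{n,K}\lambda+(1-\theta_{n,K})L_{\bx}$. A limit in $\cP_+$ forces $K_j\to\infty$, and any integers $n_j\geq K_j\to\infty$ occur along some $\bx_j\to\xi$. The claim follows from condition c.

In particular the theorem holds for a Dirichlet process with a bounded random total mass. It fails for the Pitman-Yor and normalized generalized gamma processes with $\sigma>0$, in agreement with their known inconsistency, and for all the priors with $\sigma<0$.
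\end{example}

\section{Large deviation principles for misspecified priors and for the Bayes estimator}\label{sec:mis}

We now allow $S\neq\cP$. Under misspecification one expects the posterior to concentrate on the $m$-projections of $\mu$ (Berk, 1966; Kleijn and van der Vaart, 2006). The next result shows that this qualitative property is equivalent to the LDP, for two classes of models. The first contains the compact subfamilies of exponential families on $\cX$. The second contains undominated models, such as those defined by moment constraints, symmetries or given marginals.

\begin{theorem}\label{th:mis}
Suppose that we are in one of the following cases:
\begin{itemize}
\item i. $D(P\|Q)<\infty$ for all $P,Q\in S$, and $\cM=\{\mu\in\cP:D(\mu\|S)<\infty\}$;
\item ii. $S$ is convex, and $\cM=\{\mu\in\cP_+:D(\mu\|S)<\infty\}$.
\end{itemize}
The following statements, each required for all $\mu\in\cM$ and all $\bx_j\to\mu$, are equivalent.
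\begin{itemize}
\item a. The posteriors $\{\pi_{\bx_j}\}$ satisfy the LDP with rate function $J_\mu$.
\item b. The posteriors $\{\pi_{\bx_j}\}$ concentrate on $M(\mu)$.
\end{itemize}
Both hold if the Bayes estimates converge along all these sequences. This condition is also necessary when every $\mu\in\cM$ has a unique $m$-projection.
\end{theorem}
\begin{proof}
The zeros of $J_\mu$ form the set $M(\mu)$, so a. implies b. The last two claims follow from the equivalence and Lemma \ref{lem:mean}.

Assume b., and let $J$ be a limit rate function along $\bx_j\to\mu\in\cM$. Outside $S$ both $J$ and $J_\mu$ are infinite. By b. there is $P^*\in M(\mu)$ with $J(P^*)=0$, since otherwise a neighbourhood of $M(\mu)$ would have exponentially small probability. Consequently, if $D(\nu\|P^*)<\infty$, then $c_J(\nu)=c_{J_\mu}(\nu)=0$ and all the $\mu_t$ belong to $\cM$. Lemma \ref{lem:compare} then gives $J(\nu)=J_\mu(\nu)$. This settles case i.

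In case ii. take any $\nu\in S$. The laws $(1-\eps)P^*+\eps\nu$ belong to $S$, which shows that $c_{J_\mu}(\nu)=0$ and that $\mu_t\in\cM$ for all $t>0$. By Lemma \ref{lem:compare} it suffices to prove that $c_J(\nu)=0$. Fix $t>0$ and let $\xi_r=(\mu+t\nu^{(r)})/(1+t)$, with $\nu^{(r)}$ as in Lemma \ref{lem:approx}.b. Since $\nu^{(r)}$ is bounded by a multiple of $\mu$, we have $D(\nu^{(r)}\|P^*)<\infty$ and $\xi_r\in\cM$. We claim that
\begin{equation}\label{eq:small}
J_\mu(Q)\leq\log(1+t)\quad\mbox{for all }Q\in M(\xi_r).
\end{equation}
This comes from the classical first order condition for projections on convex sets (see Csisz\'ar and Tusn\'ady, 1984). Let $u$ be the ratio of the densities of $P^*$ and $Q$ with respect to $P^*+Q$. Since $(1-\eps)Q+\eps P^*\in S$, we have $\int\log(1-\eps+\eps u)\,d\xi_r\leq0$. Dividing by $\eps$ and using Fatou's lemma as $\eps\to0$, we get $\int u\,d\xi_r\leq1$. Hence $\int u\,d\mu\leq1+t$. As $J_\mu(Q)=\int\log u\,d\mu$, Jensen's inequality gives \eqref{eq:small}.

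Now apply the second statement of Lemma \ref{lem:compare} with $\nu^{(r)}$ in place of $\nu$. It gives samples with limit $\xi_r$ whose posteriors concentrate on a subset of $M(\xi_r)$ where $J=J_\mu$. By \eqref{eq:small} they concentrate on the closed set $T=\{J\leq\log(1+t)\}$, which does not depend on $r$. Since $\xi_r\to\mu_t$, a diagonal choice gives samples with limit $\mu_t$ whose posteriors concentrate on $T$. By b. they also concentrate on $M(\mu_t)$, so there is $Q\in T\cap M(\mu_t)$. By \eqref{eq:comp} we have $D(\nu\|Q)<\infty$, and therefore $c_J(\nu)\leq\log(1+t)$. We conclude by letting $t\to0$.
\end{proof}

For a general support we do not obtain a complete LDP for the posterior. However, convergence of the Bayes estimates always implies exponential concentration, even when $D(\mu\|S)=\infty$. Their limit $F$ governs the large deviations of both the estimator and the posterior.

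\begin{theorem}\label{th:F}
Let $\Pi$ be any prior with $\Omega_n=\cX^n$. Suppose that, for every $\mu\in\cP$, the Bayes estimates converge whenever $\bx_j\to\mu$, and call the limit $F(\mu)$. Then $F$ is continuous and the following statements hold.
\begin{itemize}
\item a. Under i.i.d. sampling from $P_0\in\cP$, the Bayes estimator satisfies the LDP with rate function $I(\nu)=\inf\{D(\xi\|P_0):F(\xi)=\nu\}$.
\item b. If $\bx_j\to\mu$, the posteriors satisfy the upper bound with the function $K_\mu$ in \eqref{eq:K}, which is lower semi-continuous and vanishes only at $F(\mu)$.
\item c. If moreover $D(\nu\|F(\mu))<\infty$, then $\liminf n_j^{-1}\log\pi_{\bx_j}(U)\geq-K_\mu(\nu)$ for every open set $U$ containing $\nu$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\xi_r\to\xi$, choose samples $\bz_r$ of size at least $r$ with $W(L_{\bz_r},\xi_r)$ and $W(\hat P_{\bz_r},F(\xi_r))$ less than $1/r$. Then $\bz_r\to\xi$, so $F(\xi_r)\to F(\xi)$. Thus $F$ is continuous and, by compactness, $\sup_{\bx\in\cX^n}W(\hat P_{\bx},F(L_{\bx}))\to0$. Statement a. follows from the Sanov theorem, the contraction principle and exponential equivalence (Dembo and Zeitouni, 1998, Theorems 6.2.10, 4.2.1 and 4.2.13).

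Let $J$ be a limit rate function along $\bx_j\to\mu$. If $c_J(\nu)<\infty$, Lemmas \ref{lem:append} and \ref{lem:mean} show that $F(\mu_t)$ minimizes $J+tD(\nu\|\cdot)$. By Lemma \ref{lem:envelope},
$$
J(\nu)=K_\mu(\nu)+c_J(\nu),
$$
and this is trivial if $c_J(\nu)=\infty$. The upper bound follows. So does c., because $J(F(\mu))=0$. The function $K_\mu$ is lower semi-continuous by Fatou's lemma. If $K_\mu(\nu)=0$, then $F(\mu_t)=\nu$ for almost every $t$, and letting $t\to0$ gives $\nu=F(\mu)$.
\end{proof}

When $F$ is the identity, $I=D(\cdot\|P_0)$, and Lemma \ref{lem:envelope} applied to $D(\mu\|\cdot)$ gives $K_\mu=D(\mu\|\cdot)$. In general $I$ is an infimum over a level set of $F$, whereas $K_\mu$ is an integral along the image under $F$ of a segment. So the two rate functions need not be related by an exchange of arguments, as Macci and Piccioni (2021) found for maximum likelihood in curved exponential families.

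\section{Consistent priors and arbitrary LDP's}\label{sec:any}

A prior is \emph{consistent} at $P_0$ if, under i.i.d. sampling from $P_0$, the posteriors concentrate on $\{P_0\}$ almost surely. Proposition \ref{prop:single}, applied to each realization, characterizes the almost sure inverse Sanov theorem through the tilted priors $\Pi^h$. We now show that consistency of $\Pi$ alone, even at all laws, does not determine the rate function.

Choi and Ramamoorthi (2008) observed that $L^1$ consistency at one law need not be exponentially fast. Our construction uses components that take over one after the other, as in the inconsistency example of Barron, Schervish and Wasserman (1999), and the quadratic score of Brier (1950).

\begin{theorem}\label{th:any}
Let $\cX=[0,1]$, and let $R:\cP\times\cP\to[0,\infty]$ be lower semi-continuous, with $R(\mu,\nu)=0$ if and only if $\mu=\nu$. There is a prior, with $S=\cP$ and $\Omega_n=\cX^n$, which has the following properties.
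\begin{itemize}
\item a. Under i.i.d. sampling from any non-atomic $P_0$, the posteriors almost surely satisfy the LDP with rate function $R(P_0,\cdot)$.
\item b. If $\omega(\delta):=\sup_{\mu,\nu}R(\mu,(1-\delta)\mu+\delta\nu)\to0$ as $\delta\to0$, the prior is consistent at every $P_0\in\cP$.
\end{itemize}
\end{theorem}

The assumption in b. holds for every finite continuous $R$, and for $R(\mu,\nu)=cD(\mu\|\nu)$ with $c>0$. The choice $R(\mu,\nu)=D(\nu\|\mu)$ in a. gives posteriors that satisfy the Sanov theorem itself, with no exchange of arguments.

\begin{proof}
\emph{Construction of the prior.} For $k\geq1$ define the finite function
$$
R_k(\mu,\nu)=\min_{\mu',\nu'}\{R(\mu',\nu')+kW(\mu,\mu')+kW(\nu,\nu')\}.
$$
By lower semi-continuity, $\liminf R_{k_n}(\mu_n,\nu_n)\geq R(\mu,\nu)$ if $k_n\to\infty$ and $(\mu_n,\nu_n)\to(\mu,\nu)$.

Let $A_1,\ldots,A_{2^k}$ be the dyadic intervals of length $2^{-k}$ which partition $[0,1]$, and let $Z_k$ be the set of their midpoints $z_i$. The sets $Z_k$ are pairwise disjoint; call their union $Z$. We identify probability vectors in $\mathbb{R}^{2^k}$ with laws on $Z_k$, and we write $e_i$ for the coordinate vectors and $|\cdot|$ for the Euclidean norm. Let $\Delta_k$ be the set of probability vectors whose entries are positive multiples of $8^{-k}$. It has at most $8^{k2^k}$ elements. For any probability vector $u$, rounding up the entries of $(1-4^{-k})u$ and assigning the remaining mass to one entry gives $[u]\in\Delta_k$ with
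$$
[u]\geq(1-4^{-k})u,\qquad\|[u]-u\|_1\leq2\cdot4^{-k}.
$$
For $q,v\in\Delta_k$ put
$$
s_i=4^{-k}\exp\{-R_k(q,v)-4^k|q-e_i|^2\},\qquad s=\sum_is_i\leq2^{-k}.
$$

Let $\lambda$ be the Lebesgue measure, let $\beta$ be a finite measure on $Z$ which charges all its points, and let $\alpha_k=a_k\lambda+\beta$, with constants $a_k$ chosen below. The component of \emph{level} $k\geq1$ is the law $\Pi_k$ of
$$
P=\sum_is_iQ_i+(1-s)v.
$$
Here $(q,v)$ is uniform on $\Delta_k^2$ and, independently, the $Q_i$ are independent Dirichlet processes whose parameters are the restrictions of $\alpha_k$ to $A_i\setminus\{z_i\}$. Notice that $W(P,v)\leq2^{-k}$. The component $\Pi_0$ is the Dirichlet process with parameter $\alpha_0$, where $a_0=1$. The prior is $\Pi=\sum_{k\geq0}\gamma_k\Pi_k$, with positive weights $\gamma_k$. It has full support because $\Pi_0$ does.

The \emph{cells} of level $k\geq1$ are the sets $A_i\setminus\{z_i\}$ and $\{z_i\}$; level $0$ has the single cell $[0,1]$. The masses $p_C=P(C)$ of the cells are positive and determined by $(k,q,v)$. Suppose that $n_C$ observations fall in the cell $C$, and that the sample has $K$ distinct values outside $Z$. By the urn scheme of Blackwell and MacQueen (1973), the likelihood of $(k,q,v)$ is, up to a factor depending only on the sample,
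$$
\ell_k(q,v)=a_k^K\,n!\prod_C\frac{p_C^{n_C}}{(\alpha_k(C))_{n_C}},\qquad(c)_m=c(c+1)\cdots(c+m-1).
$$
Let $\bar\ell_k$ be its average over $(q,v)$, and let $\hat p_C=n_C/n$. For fixed $k$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\ell_k(q,v)=a_k^K\exp\{-nD(\hat p\|p)+O(\log n)\},
\end{equation}
uniformly in the sample. Moreover $D(\hat p\|p)\leq b_k:=\max_{q,v,C}\log(1/p_C)$, and $b_k$ does not depend on $a_k$. We define $a_k$ by
$$
\log a_k=\log a_{k-1}+k(b_k+1).
$$
Then we choose $\gamma_k\leq2^{-k-1}$ so small that $\gamma_k\bar\ell_k\leq2^{-k-1}e^{-n^2}\bar\ell_0$ for all samples of size $n\leq8^k$. This amounts to finitely many conditions for each $k\geq1$. The remaining weight $\gamma_0$ is at least $1/2$.

Bayes' formula for $(k,q,v)$ and the usual updating of the $Q_i$ now define the posterior for every sample, and \eqref{eq:chain} holds. The levels $k\geq1$ with $8^k\geq n$ have total posterior probability at most $e^{-n^2}$.

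\medskip
\emph{The posterior within a level.} Let $L_n$ be the empirical distribution of the first $n$ observations from $P_0$, and let $\tau$ be the mass of the non-atomic part of $P_0$. By the Dvoretzky-Kiefer-Wolfowitz inequality and the law of large numbers, almost surely $W(L_n,P_0)\leq n^{-1/3}$ eventually, $K/n\to\tau$, and $L_n(\bigcup_{k\geq l}Z_k)\to P_0(\bigcup_{k\geq l}Z_k)$ for every $l$. If $P_0$ is non-atomic, almost surely no observation falls in $Z$. We fix a realization with these properties.

Let $k=k_n\to\infty$ be any sequence with $8^{k}<n$, and put $\zeta=L_n(Z_k)$. Let $u$ and $u'$ be the vectors of relative frequencies of the $A_i$ among the observations outside and inside $Z_k$, respectively (arbitrary if there are none). Since the $Z_k$ are disjoint, $\zeta\to0$, and so $u\to P_0$. We have $\sum_iu_i|q-e_i|^2=|q-u|^2+1-|u|^2$. Hence, given the level $k$, the posterior probability of $(q,v)$ is proportional to $e^{-nE(q,v)}$, where
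$$
E(q,v)=(1-\zeta)\big\{R_k(q,v)+4^k|q-u|^2\big\}+\zeta\big\{D(u'\|v)-\log(1-s)\big\}\geq0.
$$
The number of pairs $(q,v)$ is $e^{o(n)}$. If $E(q_n,v_n)$ stays bounded, then $\|q_n-u\|_1^2\leq2^k|q_n-u|^2\to0$, so $q_n\to P_0$. Therefore, along any subsequence,
\begin{equation}\label{eq:liminf}
v_n\to\nu\quad\mbox{implies}\quad\liminf E(q_n,v_n)\geq R(P_0,\nu).
\end{equation}

Suppose that $P_0$ is non-atomic, so that $\zeta=0$. For $\nu\in\cP$ let $\nu'$ be the vector of the $\nu(A_i)$. Since $n^{-1/3}<2^{-k}$, both $W([u],P_0)$ and $W([\nu'],\nu)$ are $O(2^{-k})$. Thus
\begin{equation}\label{eq:limsup}
E([u],[\nu'])\leq R(P_0,\nu)+O(k2^{-k}).
\end{equation}
Taking $\nu=P_0$ shows that $\min E\to0$, so the normalizing constant is $e^{o(n)}$. Recalling that $W(P,v)\leq2^{-k}$, we conclude that the posteriors given the level $k_n$ satisfy the LDP with rate function $R(P_0,\cdot)$. The upper bound follows from \eqref{eq:liminf} and compactness, and the lower bound from \eqref{eq:limsup}.

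For a general $P_0$, under the assumption in b., take $v=[(1-\zeta)u+\zeta u']$. Then $v\geq\zeta u'/2$ and $s\leq1/2$, so
$$
E([u],v)\leq\omega(\zeta)+O(k4^{-k})+\zeta\log(4/\zeta)\to0.
$$
Again $\min E\to0$, and \eqref{eq:liminf} gives the upper bound. In particular the posteriors given the level $k_n$ concentrate on $\{P_0\}$.

\medskip
\emph{The mixture over the levels.} Suppose first that $\tau>0$. By \eqref{eq:stirling}, for fixed $l<k$,
$$
\limsup_{n\to\infty}n^{-1}\log(\bar\ell_l/\bar\ell_k)\leq b_k-\tau k(b_k+1),
$$
and the right hand side tends to $-\infty$ with $k$. So the posterior probability of each fixed level decays faster than any exponential. The same is then true of all the levels up to $l_n$ together, if $l_n\to\infty$ slowly enough. Apart from a superexponentially small mass, the posterior is therefore a mixture over the levels $l_n<k<\log_8n$. The probability of any set under this mixture lies between its smallest and largest conditional probabilities given these levels. Since the sequence $k_n$ above was arbitrary, this proves a., and b. when $\tau>0$.

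Finally let $\tau=0$, and fix a level $k\geq0$ and a neighbourhood $U$ of $P_0$. Now $a_k^K=e^{o(n)}$ and $\bar\ell_0=e^{o(n)}$. By \eqref{eq:stirling}, for every $\eps>0$ the posterior probability that the level is $k$ and $\|p-\hat p\|_1>\eps$ tends to $0$. Given $(k,q,v)$, the law $P(\cdot|C)$ is a Dirichlet process whose parameter is the restriction of $\alpha_k+nL_n$ to $C$. Hence $\sum_C\hat p_CW(P(\cdot|C),L_n(\cdot|C))\to0$ in probability. So the posterior probability that the level is $k$ and $P\notin U$ tends to $0$. The same holds for all the levels up to some $l_n\to\infty$ together, and the higher levels are treated as before. This completes the proof of b.
\end{proof}

\section{LDP's for posteriors at general limit laws}\label{sec:all}

In the theorem of Ganesh and O'Connell (2000) the limit $\mu$ is arbitrary. If $\mu\notin\cP_+$, the lower bound also involves laws that charge regions with no data, and one more condition is needed. It says that $o(n)$ further observations can fall in any open set at a subexponential cost.

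\begin{theorem}\label{th:all}
Let $S=\cP$. The posteriors satisfy the LDP with rate function $D(\mu\|\cdot)$, for all $\mu\in\cP$ and all $\bx_j\to\mu$, if and only if both the following conditions hold.
\begin{itemize}
\item a. $\sup_{\bx\in\Omega_n}W(\hat P_{\bx},L_{\bx})\to0$ as $n\to\infty$.
\item b. For every non-empty open set $U\subset\cX$, all samples $\bx_j$ of sizes $n_j\to\infty$ and all positive integers $k_j=o(n_j)$, we have $n_j^{-1}\log m_{k_j}(U^{k_j}|\bx_j)\to0$.
\end{itemize}
Condition a. alone is equivalent to the upper bound.
\end{theorem}
\begin{proof}
The upper bound implies that $\hat P_{\bx_j}\to\mu$ whenever $\bx_j\to\mu$, which is equivalent to a. by compactness. Conversely, under a., Lemma \ref{lem:mean} applies at every law. So the derivation of \eqref{eq:key} is valid for every $\mu\in\cP$, and the upper bound follows.

Suppose that the LDP holds. To prove b. we may pass to a subsequence with $\bx_j\to\mu$. For $0<\eps<1/2$ we have $m_k(U^k|\bx)\geq\eps^k\pi_{\bx}(\{P:P(U)>\eps\})$. This open set contains $(1-2\eps)\mu+2\eps\delta_y$ for $y\in U$. By the lower bound, $\liminf n_j^{-1}\log m_{k_j}(U^{k_j}|\bx_j)\geq\log(1-2\eps)$, which gives b.

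Now assume a. and b., and let the posteriors along $\bx_j\to\mu$ satisfy an LDP with rate function $J$. We must prove that $J\leq D(\mu\|\cdot)$. Fix $r$, let $f_1,\ldots,f_N$ be the partition of unity of Section \ref{sec:main}, and put $w(P)=\prod_iP(f_i)$. Choose $\eps>0$ such that all the sets $U_i=\{f_i>\eps\}$ are non-empty. Condition b. holds for all sequences, hence uniformly over the samples of a given size. Applying it $N$ times, together with \eqref{eq:chain}, we get for any $k_j=o(n_j)$
$$
\int w^{k_j}\,d\pi_{\bx_j}\geq\eps^{Nk_j}\,m_{Nk_j}(U_1^{k_j}\times\cdots\times U_N^{k_j}|\bx_j)=e^{-o(n_j)}.
$$
Let $c=\inf\{J(P):w(P)>0\}$. By \eqref{eq:laplace}, for each $t>0$,
$$
\limsup_{j\to\infty}n_j^{-1}\log\int w^{tn_j}\,d\pi_{\bx_j}\leq-c.
$$
This remains true when $t$ is replaced by $t_j\to0$ slowly enough. Taking $k_j=\lceil t_jn_j\rceil$ and comparing the two displays, we obtain $c=0$.

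So there is $Q$ with $J(Q)\leq1/r$ and $Q(f_i)>0$ for all $i$. By \eqref{eq:key}, $D(\mu\|Q)<\infty$. Given $\nu$ with $D(\mu\|\nu)<\infty$, define
$$
\tilde\nu^{(r)}=\sum_{i:\,\mu(f_i)>0}\frac{\nu(f_i)}{\mu(f_i)}f_i\,\mu+\sum_{i:\,\mu(f_i)=0}\frac{\nu(f_i)}{Q(f_i)}f_i\,Q.
$$
The functions $f_i$ in the first sum add up to $1$ $\mu$-almost everywhere. So, as in Lemma \ref{lem:approx}.b, $\tilde\nu^{(r)}\to\nu$ and $D(\mu\|\tilde\nu^{(r)})\leq D(\mu\|\nu)$. Since $\tilde\nu^{(r)}$ is bounded by a multiple of $\mu+Q$, we have $D(\tilde\nu^{(r)}\|Q)<\infty$, hence $c_J(\tilde\nu^{(r)})\leq1/r$. By \eqref{eq:key}, $J(\tilde\nu^{(r)})\leq D(\mu\|\nu)+1/r$, and lower semi-continuity ends the proof.
\end{proof}

The last example recovers the theorem for Dirichlet priors, and shows that condition b. cannot be omitted.

\begin{example}\rm
For a Dirichlet process whose parameter $\alpha$ has full support,
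$$
\hat P_{\bx}=\frac{\alpha+nL_{\bx}}{\alpha(\cX)+n},\qquad m_k(U^k|\bx)\geq\frac{(\alpha(U))_k}{(\alpha(\cX)+n)_k}.
$$
The last ratio is $e^{-o(n)}$ when $k=o(n)$. So both conditions hold, and we obtain the result of Ganesh and O'Connell (2000).

Now let $\cX=[0,1]$, and let $\alpha'$ be a non-atomic law carried by a Borel set $E\subset[0,1/2]$ with Lebesgue measure $\lambda(E)=0$. Let $\Pi$ be the equal mixture of the Dirichlet processes with parameters $\lambda$ and $\alpha'$, and take $\Omega_n=(E^c)^n\cup E^n$. The posterior is Dirichlet, with parameter $\lambda+nL_{\bx}$ on $(E^c)^n$ and $\alpha'+nL_{\bx}$ on $E^n$. Condition a. holds, so Theorem \ref{th:main} gives the LDP at every $\mu\in\cP_+$. But after a sample in $E^n$ we have $P((1/2,1])=0$ with posterior probability one. Along such samples condition b. fails, and so does the lower bound.
\end{example}

\end{document}
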